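# A Short Proof for Bisubmodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Guillory and Bilmes showed that a broad class of bisubmodular functions can be maximized to within a constant factor. We prove their result from the definitions, using one splitting inequality and one short greedy argument. The proof uses no matroids, randomization, or earlier approximation theorem. It also covers every non-negative directed bisubmodular function. Their ancillary extension theorem follows from a one-line formula.

## 1 Introduction

Many selection problems ask for two sets whose values interact. Two examples come from Singh, Guillory and Bilmes [17]:

**Coupled Sensor Placement:** Two kinds of sensors draw on one budget. Which sites $A$ and $B$ should receive each kind, so that the most area is covered?

**Coupled Feature Selection:** Two correlated prediction tasks share a pool of features. Which disjoint sets $A$ and $B$ of features are jointly most informative?

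Over a ground set $V$ of size $n$, both have the form

$$\max_{A,B\subseteq V} f(A,B)\tag{1}$$

subject to some subset, possibly empty, of the constraints

$$|A|\le k_1,\qquad |B|\le k_2,\qquad c_1|A|+c_2|B|\le k,\qquad A\cap B=\emptyset.\tag{2}$$

The budgets are non-negative integers, and the costs are positive integers.

The main result of [17] is a constant-factor approximation algorithm for (1) in two settings:

- $f$ is non-negative and simple bisubmodular, under any combination of the constraints (2) with unit costs [17, Corollary 1].
- $f$ is non-negative, monotone and directed bisubmodular, and has a non-negative, monotone, simple bisubmodular extension [17, Corollary 4].

Their argument duplicates the ground set and encodes the constraints as matroids. The substantial work is then done by cited theorems, including one on non-monotone maximization over an intersection of matroids [14].

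This note (i) proves the first statement without any such theorem (Section 3); (ii) proves the second with neither the monotonicity nor the extension hypothesis (Section 4); (iii) gives a closed form for the submodular extension of [17, Theorem 2] (Section 4.1); and (iv) determines the approximation ratio of a coordinate-wise method that [17] left without a guarantee (Section 4.2).

Two observations drive the proof. First, leaving one argument of $f$ empty costs at most a factor of two, and it turns all of (2) into a single cardinality bound. Second, the known method of growing two disjoint greedy sets [13, 11, 6] has a very short analysis if the two sets share one budget.

## 2 Preliminaries

Ground sets are finite, and functions are accessed through a value oracle. We write $S+v$ for $S\cup\{v\}$, and OPT for the optimal value of (1) under the chosen constraints.

**Definition 1 (Submodularity).** *A function $h:2^V\to\mathbb R$ is submodular if, for all $S,T\subseteq V$,*

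$$h(S)+h(T)\ge h(S\cup T)+h(S\cap T).\tag{3}$$

For $S\subseteq T$ and $v\notin T$, applying (3) to $S+v$ and $T$ gives *diminishing returns*:

$$h(T+v)-h(T)\le h(S+v)-h(S).$$

As in [17], $2^{2V}$ denotes the ordered pairs of subsets of $V$, and $3^V$ denotes the disjoint pairs. A function on either domain is *monotone* if enlarging an argument never lowers its value. For any $f$ on either domain, put

$$f_1(A)=f(A,\emptyset),\qquad f_2(B)=f(\emptyset,B).$$

## 3 Simple Bisubmodularity

**Definition 2 (Simple Bisubmodularity [17]).** *A function $f:2^{2V}\to\mathbb R$ is simple bisubmodular if any two pairs satisfy*

$$f(A,B)+f(A',B')\ge f(A\cup A',B\cup B')+f(A\cap A',B\cap B').\tag{4}$$

### 3.1 Reduction to One Argument

**Lemma 1.** *If $f$ is non-negative and simple bisubmodular, then $f_1$ and $f_2$ are submodular, and $f(A,B)\le f_1(A)+f_2(B)$ for every pair $(A,B)$.*

*Proof.* In (4), take $B=B'=\emptyset$ for $f_1$, and $A=A'=\emptyset$ for $f_2$. For the inequality, apply (4) to $(A,\emptyset)$ and $(\emptyset,B)$, and use $f(\emptyset,\emptyset)\ge0$. □

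### 3.2 Greedy Maximization with a Shared Budget

The following procedure takes a set function $h$ and an integer $m\ge0$.

> **Greedy$(h,m)$.** Start with $X=Y=\emptyset$. Call an element *unused* while it lies outside $X\cup Y$. In each of $m$ rounds, make whichever of these moves increases $h(X)+h(Y)$ the most: add one unused element to $X$, add one unused element to $Y$, or do nothing. Return the better of $X$ and $Y$.

Ties are broken arbitrarily. The output has at most $m$ elements.

**Lemma 2.** *If $h$ is non-negative and submodular, then the output $S$ of Greedy$(h,m)$ satisfies $h(O)\le6h(S)$ for every $O\subseteq V$ with $|O|\le m$.*

*Proof.* Let $X,Y$ be the final sets, and let $\delta_t\ge0$ be the increase in round $t$. Then

$$\Delta:=\sum_{t=1}^m\delta_t=h(X)+h(Y)-2h(\emptyset)\le h(X)+h(Y).$$

List $O$ as $o_1,o_2,\dots$ in the order in which its elements were used, with those never used placed last. A round uses at most one element, so $o_t$ is still unused when round $t$ begins.

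Now add $o_1,o_2,\dots$ to the final set $X$, one at a time. Adding $o_t$ raises $h$ by at most $\delta_t$. Indeed, if $o_t\in X$, nothing changes. Otherwise, by diminishing returns, the gain is at most that of adding $o_t$ to $X$ as it stood when round $t$ began, and that move was available. The same reasoning applies to $Y$, so

$$h(X\cup O)\le h(X)+\Delta,\qquad h(Y\cup O)\le h(Y)+\Delta.$$

Since $X$ and $Y$ are disjoint, $(X\cup O)\cap(Y\cup O)=O$. By (3) and non-negativity,

$$h(O)\le h(X\cup O)+h(Y\cup O)\le3\bigl(h(X)+h(Y)\bigr)\le6h(S).\qquad\square$$

**Theorem 1.** *Let $f$ be non-negative and simple bisubmodular. Under any subset of the constraints (2), a deterministic algorithm finds a feasible pair of value at least $\mathrm{OPT}/12$, using $O(n^2)$ oracle calls and arithmetic operations.*

*Proof.* Let $m_i=\min\{n,k_i,\lfloor k/c_i\rfloor\}$, omitting the terms of absent constraints. Let $S_i$ be the output of Greedy$(f_i,m_i)$. The two runs take at most $2n$ rounds in total, each with $O(n)$ oracle calls and operations. Both $(S_1,\emptyset)$ and $(\emptyset,S_2)$ are feasible, and we return the better one.

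An optimal pair $(A,B)$ has $|A|\le m_1$ and $|B|\le m_2$. Lemmas 1 and 2 give

$$\mathrm{OPT}\le f_1(A)+f_2(B)\le6f(S_1,\emptyset)+6f(\emptyset,S_2).\qquad\square$$

Taking $c_1=c_2=1$ gives all five cases of [17, Corollary 1]. General costs cover the sensor placement problem, with no search over divisions of the budget.

## 4 Directed Bisubmodularity

**Definition 3 (Directed Bisubmodularity [16]).** *A function $f:3^V\to\mathbb R$ is directed bisubmodular if any two pairs in $3^V$ satisfy*

$$\begin{aligned}f(A,B)+f(A',B')\ge{}&f\bigl((A\cup A')\setminus(B\cup B'),\,(B\cup B')\setminus(A\cup A')\bigr)\\&+f(A\cap A',B\cap B').\end{aligned}\tag{5}$$

The extension hypothesis arises in [17] because the analysis used there evaluates $f$ on overlapping pairs. Once the optimum is disjoint, the proof above never does so.

**Theorem 2.** *The conclusion of Theorem 1 holds for every non-negative directed bisubmodular $f$, with the maximum taken over feasible pairs in $3^V$. If $f$ is also monotone and there are no budgets, then the better of $(V,\emptyset)$ and $(\emptyset,V)$ has value at least $\mathrm{OPT}/2$.*

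*Proof.* When $A\cup A'$ and $B\cup B'$ are disjoint, (5) is the same inequality as (4). This is the case in all three substitutions in the proof of Lemma 1, provided that $(A,B)\in3^V$. So Lemma 1 holds on $3^V$, and the proof of Theorem 1 applies unchanged. If $f$ is monotone, then

$$f(A,B)\le f(A,\emptyset)+f(\emptyset,B)\le f(V,\emptyset)+f(\emptyset,V).\qquad\square$$

The last display alone proves [17, Corollary 4]. With two oracle calls, it gives the same ratio $1/2$ that the original proof obtains from the matroid greedy theorem [9].

### 4.1 An Explicit Submodular Extension

Maximization no longer requires an extension, but the extension theorem of [17] also has a direct proof. An *independence system* on a finite set $U$ is a non-empty family $\mathcal I\subseteq2^U$ closed under taking subsets. A function $g:\mathcal I\to\mathbb R$ is *submodular over $\mathcal I$* if it satisfies (3) whenever $S\cup T\in\mathcal I$.

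**Theorem 3.** *Let $g$ be submodular over an independence system $\mathcal I$, and let $M\ge\max_{S\in\mathcal I}|g(S)|$. Then*

$$g'(S)=\begin{cases}g(S),&S\in\mathcal I,\\-M\,3^{|S|},&S\notin\mathcal I\end{cases}$$

*is submodular on $2^U$.*

The proof is in the Appendix. The construction in [17] is recursive: each new value is a minimum over all ways of writing a set as a union of two proper subsets. Given $M$, the formula above needs one membership test and at most one value of $g$.

### 4.2 Coordinate-wise Maximization

For directed $f$ under $|A|\le k_1$ and $|B|\le k_2$, the following method appears in [17, Section 4.2]. Maximize over $A$ with $B$ empty, then hold $A$ fixed and maximize over $B\subseteq V\setminus A$. Repeat with the roles exchanged, and keep the better pair. No guarantee is given there, and [17, Section 6.1] suggests that one is unlikely.

**Corollary 1.** *Let $f$ be non-negative and directed bisubmodular. Suppose that the first step of each pass is solved to within a factor $\alpha$, and that the second step does not lower the value. Then the method has ratio at least $\alpha/2$. With exact steps, its worst-case ratio is exactly $1/2$.*

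*Proof.* Let $(A,B)$ be optimal. The two passes achieve at least $\alpha f_1(A)$ and $\alpha f_2(B)$. These sum to at least $\alpha\,\mathrm{OPT}$, by Lemma 1 on $3^V$. An exact second step never lowers the value, because it may choose the empty set. The Appendix gives a matching example. □

## 5 Related Work

**Other routes to Theorem 1.** The proof in [17] invokes four approximation theorems [5, 14, 9, 3]. The shortest later route we know keeps its duplicated ground set and substitutes SampleGreedy [7] or a simultaneous greedy algorithm [11, 6]. That route still needs an exchange argument for the combined constraints. SampleGreedy also needs a probabilistic analysis, including the sampling lemma of [2]. Lemma 1 removes the need for any exchange argument, and Lemma 2 is all that remains.

**Sources of Lemma 2.** Using disjoint solutions to handle non-monotonicity goes back at least to Lee et al. [14] and Gupta et al. [10]. Kuhnle [13] grows two greedy sets together. His proof contains both the inequality $h(O)\le h(X\cup O)+h(Y\cup O)$ and the idea of ordering $O$ by time of selection. Our rule for choosing a move is that of TwinGreedy [11]; see also [6].

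Our change is to give the two sets $m$ rounds in total, rather than $m$ elements each. With separate budgets, one set may move first or fill up first. This leads to a second run in [13], a split of the optimum in [4], and six classes of optimal elements with two injections in [11]. With a shared budget, every unused element is available to both sets in every round, so one ordering of $O$ serves both. The price is a ratio of $1/6$ in place of $1/4$.

**Directed functions.** Ward and Živný [20] and Iwata, Tanigawa and Yoshida [12] removed the extension hypothesis for unconstrained maximization. They obtain the optimal ratio $1/2$ without monotonicity, by following a sequence of solutions between the optimum and the algorithm's output. Spaeh, Ene and Nguyen [18] treat non-monotone functions with individual budgets. Their Appendix A.4 is the closest precedent we know for our reduction. It takes the better of a solution confined to one argument and a solution from a separate $k$-submodular algorithm. With two arguments, both candidates can be one-sided, so the separate algorithm is unnecessary. Far better ratios than ours are now available, such as $0.48$ under a matroid constraint on $A\cup B$ [19].

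**Extensions.** Bhaskar and Kumar [1] prove a more general extension theorem using certificates from linear programming duality. Elbracht, Kneip and Teegen [8] extend a submodular function from an interval of a lattice, using the levels of elements and an exponentially large constant. Theorem 3 applies an idea of the same kind to independence systems.

## 6 Conclusions

The approximation results of [17] follow from three substitutions into the definition and one telescoping sum. Those results are stated for an unspecified constant, and we have proved them in full.

Our constant $1/12$ is smaller than those supplied by the algorithms cited in [17], which reach $1-1/e$ in some monotone cases. Replacing Lemma 2 by any $\alpha$-approximation under a cardinality constraint gives ratio $\alpha/2$. For example, this yields $1/8$ with [11], and $(1-1/e)/2$ for monotone functions with [15]. The example in the Appendix shows that no method restricted to one-sided pairs can guarantee more than $1/2$.

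## Appendix

*Proof of Theorem 3.* Every set $R$ satisfies $|g'(R)|\le M3^{|R|}$. Fix $S,T\subseteq U$. If one contains the other, (3) is an equality. If $S\cup T\in\mathcal I$, all four sets in (3) lie in $\mathcal I$, and the hypothesis applies. Otherwise, put $u=|S\cup T|$. Each of $S$, $T$ and $S\cap T$ has at most $u-1$ elements, so

$$g'(S)+g'(T)-g'(S\cap T)\ge-3\cdot M3^{u-1}=g'(S\cup T).\qquad\square$$

*Tightness in Corollary 1.* Let $V=\{a,b\}$, $k_1=k_2=1$ and $0<\varepsilon<1$. Writing $[\,\cdot\,]$ for an indicator, define

$$f(A,B)=[a\in A]+[b\in B]+(1+\varepsilon)\,[\,b\in A\text{ or }a\in B\,].$$

Each indicator satisfies (5). If it is $1$ on both pairs on the left, this is immediate. If it is $1$ on exactly one, it vanishes on their intersection. If it vanishes on both, it vanishes on both pairs on the right. Hence $f$ is directed bisubmodular.

The first pass begins with $A=\{b\}$, and the second begins with $B=\{a\}$. Neither can then improve on $1+\varepsilon$, which is also the best value of a feasible one-sided pair. However, $f(\{a\},\{b\})=2$. Letting $\varepsilon\to0$ gives the ratio $1/2$. □
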